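# Inventory and Pricing under Censored and Dependent Demand: A Tight Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint pricing and lost-sales inventory control when demand is a price- and feature-dependent Markov chain on $\{0,\dots,M\}$ that is observed only up to the available stock. Existing solution methods take time exponential in the horizon, or in an assumed bound on the number of consecutive stockouts. We remove that assumption and determine the computational complexity of the problem. The number of consecutive stockouts that a policy must tolerate to achieve relative error $\varepsilon$ is, in the worst case, of order
$$n(M,\varepsilon)=\frac{\log(M/\varepsilon)}{\log(2+\varepsilon\log M)}.$$
With $B$ price–feature pairs, a policy of this accuracy can be computed in time $\mathrm{poly}(\text{input})\cdot(B/\varepsilon)^{O(n(M,\varepsilon))}$, for every demand kernel and every discount factor. For fixed $B$, lead time and cost ratios, this is an efficient polynomial-time approximation scheme, to our knowledge the first for censored Markov demand. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor, even for the newsvendor. In particular, accuracy $(\log M)^{-a}$ is attainable in polynomial time if and only if $a<1$.

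## 1 Introduction

When demand is correlated over time, a stockout costs a retailer twice. It loses today's sales, and it hides the quantity needed to forecast tomorrow's demand. Every order is therefore also a decision about what to observe.

Gundem and Qi (2025) build an offline learning method for this problem on a reset property: once demand is seen in full, the earlier history can be forgotten. They assume that the optimal policy never has more than $n$ consecutive stockouts, and solve a Markov decision process (MDP) of order $n+1$. This leaves two difficulties. The assumption can fail for every $n$, even for independent Bernoulli demand (Appendix C). Also, the number of states is exponential in $n$, so the approach gives no efficient algorithm even when the demand law is known.

### 1.1 Motivating Example

Suppose a grocer's item has sold out for several days. Demand may be just above the stock, or a hundred times larger. Filling the shelf to capacity would settle the matter, but the waste could far exceed all the sales lost so far. Continuing with the usual safety stock could leave the grocer uninformed for weeks. The grocer needs to know how long a streak to tolerate, and whether a good sequence of prices and orders can be found without examining all such sequences.

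### 1.2 Problem Statement, Main Results and Contributions

Given the demand kernel, or an estimate of it, we seek a policy whose regret is at most an $\varepsilon$ fraction of the mismatch cost of the best history-dependent policy. We assume no monotonicity, mixing or parametric form of demand.

(i) **The required censoring depth.** A depth of order $n(M,\varepsilon)$ always suffices and is sometimes necessary (Theorem 1). For fixed accuracy this is $\log M/\log\log M$, whatever the discount factor.

(ii) **An approximation scheme.** One linear program yields such a policy, allowing for features, carry-over, lead times, and prices that affect future demand (Theorem 2).

(iii) **A matching lower bound.** Under the Exponential Time Hypothesis (ETH), the dependence of the running time on $M$ and $\varepsilon$ is optimal up to a constant in the exponent (Theorem 3).

For fixed sets of prices and features, the results are as follows.

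| Accuracy $\varepsilon$ | Required depth | Best running time under ETH |
|---|---|---|
| fixed, or $(\log M)^{-a}$ with $0<a<1$ | $\Theta(\log M/\log\log M)$ | polynomial |
| $(\log M)^{-a}$ with $a\ge1$ | $\Theta(\log M)$ | $M^{\Theta(\log\log M)}$ |
| $1/M$ | $\Theta(\log M)$ | $M^{\Theta(\log M)}$ |

### 1.3 Literature Review

Bensoussan, Çakanyıldırım and Sethi (2007) study the newsvendor with censored Markov demand. They prove that an optimal policy exists and stocks at least the myopic quantity, in line with the Bayesian result of Ding, Puterman and Bisi (2002). They also construct near-optimal solutions through piecewise linear value functions. Mansourifard, Javidi and Krishnamachari (2017) index policies by the last full observation. Their exact method takes time $\Theta((M+1)^{T+1})$ over horizon $T$, and they propose heuristics. Neither work gives a polynomial-time approximation guarantee.

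Approximation algorithms for inventory control (Levi et al. 2007, Levi, Janakiraman and Nagarajan 2008, Halman et al. 2009) treat demand information that does not depend on the orders. The offline literature (Hssaine and Sinclair 2024, Qin, Simchi-Levi and Zhu 2026, Han et al. 2026) asks what censored samples identify and how many are needed.

General partially observed MDPs are PSPACE-hard (Papadimitriou and Tsitsiklis 1987). Golowich, Moitra and Rohatgi (2023) give a quasipolynomial algorithm and an ETH lower bound under an observability condition that censoring violates. Chen and Liew (2023) truncate the time since the last observation when observations are lost exogenously.

Several ingredients of our proofs are borrowed. Lemma 2 uses the classical stock-more argument. Lemma 3 combines geometric search (Kao, Reif and Tate 1996) with the shifting technique of Hochbaum and Maass (1985). Error-correcting codes are a standard way to create hardness gaps, and our reduction for many prices adapts the one of Papadimitriou and Tsitsiklis for unobserved MDPs.

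## 2 Problem Formulation

### 2.1 Underlying and Observed Processes

Prices and features lie in finite sets $\mathcal P$ and $\mathcal X$, and $B=|\mathcal P||\mathcal X|$. An integer $M\ge2$ bounds demands, orders and carry-over. The lead time is $L\ge0$, and logarithms have base 2.

In period $t$ the retailer sees the feature $X_t$ and the leftover $(Y_{t-1}-D_{t-1})^+$. It chooses a price $P_t$, an order $O_t\in\{0,\dots,M\}$, and the number $I_t\le M$ of leftover units to keep. The remaining units are cleared, and the available stock is $Y_t=I_t+O_{t-L}$. Then
$$(D_t,X_{t+1})\sim\mathsf K(\,\cdot\mid D_{t-1},X_t,P_t)$$
for an arbitrary kernel $\mathsf K$. The retailer observes the sales $Z_t=\min\{Y_t,D_t\}$ and the indicator $\Delta_t=\mathbb I[D_t\le Y_t]$. Period $t$ is *censored* if $\Delta_t=0$. The reward is
$$R_t=P_tZ_t-C_1(D_t-Y_t)^+-C_2O_{t-L}-C_3(Y_t-D_t)^+-C_4\big((Y_{t-1}-D_{t-1})^+-I_t\big).$$
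Initially there is no leftover, $\Delta_{-1}=1$, and $X_0$, $D_{-1}$ and the outstanding orders are known.

This is a finite version of the setting of Gundem and Qi (2025), with standard lost-sales timing and a clearance cost $C_4$. A negative $C_4$ is a salvage value. If units can only be set aside and held forever, then $C_4=C_3/(1-\gamma)$, where $\gamma\in(0,1)$ is the discount factor.

Define the underage and overage costs
$$u(p)=p+C_1-C_2,\qquad u=\min_pu(p),\qquad o=C_2+C_3+\gamma C_4.$$

**Assumption 1.** We have $u>0$, $C_3>0$, $C_2\ge0$ and $C_2+C_4\ge0$. For a fixed integer $\kappa\ge1$, $o\le\kappa\min\{u,C_3\}$.

In upper bounds, constants and the degrees of polynomials depend only on $\kappa$ and $L$. The input lists $\mathsf K$, the prices, the costs and $\gamma$ as rational numbers.

### 2.2 Mismatch Cost and Regret

A policy maps observed histories to actions, and its value is $V(\pi)=\mathbb E^\pi\sum_t\gamma^tR_t$. The histories are countable and the actions finite, so a deterministic optimal policy $\pi^*$ exists. Randomized policies are mixtures of deterministic ones, and we consider only the latter. Let $\Pi_n$ be the set of policies that almost surely have at most $n$ consecutive censored periods.

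Put $\ell_p(z)=oz^++u(p)(-z)^+$ and $\Phi(\pi)=\mathbb E^\pi\sum_t\gamma^t\ell_{P_t}(Y_t-D_t)$. Substituting $O_{t-L}=Y_t-I_t$ in the reward gives
$$V(\pi)=\mathbb E^\pi\sum_t\gamma^t(P_t-C_2)D_t-\mathcal L(\pi),\qquad \mathcal L(\pi)=\Phi(\pi)-(C_2+C_4)\,\mathbb E^\pi\sum_t\gamma^tI_t.\tag{1}$$
The *mismatch cost* $\mathcal L(\pi)$ is the profit lost because stock differs from demand. Since $I_{t+1}\le(Y_t-D_t)^+$ and $o-\gamma(C_2+C_4)\ge C_3$, we have
$$\Phi(\pi)\le\kappa\mathcal L(\pi),\qquad o\,\mathbb E^\pi\sum_t\gamma^t(D_t-Y_t)^+\le\kappa\Phi(\pi).\tag{2}$$

**Definition 1.** For $\varepsilon\in(0,1/2]$, a policy $\pi$ is *$\varepsilon$-optimal* if $\mathrm{Regret}(\pi):=V(\pi^*)-V(\pi)\le\varepsilon\mathcal L(\pi^*)$.

With a single price, this is the usual guarantee $\mathcal L(\pi)\le(1+\varepsilon)\min_{\pi'}\mathcal L(\pi')$.

## 3 Characterizing Near-Optimal Policies under Censoring

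### 3.1 Shadow Policies

A retailer who stocks more sees more, and can therefore run a leaner policy in simulation. A *shadow* of $\pi$ uses the prices $P_t$ and carry-overs $I_t$ that $\pi$ would use. It orders an amount $O'_t\in\{O_t,\dots,M\}$, chosen from its own observations.

**Lemma 1.** Every shadow $\pi'$ of $\pi$ is an admissible policy, and it is censored only when $\pi$ is. Moreover,
$$V(\pi)-V(\pi')=\Phi(\pi')-\Phi(\pi)\le o\,\mathbb E\sum_t\gamma^{t+L}(O'_t-O_t).$$

### 3.2 Two Ways to End a Censoring Streak

The first way is to stock at least a critical quantile, which makes long streaks rare, and to order $M$ when one occurs.

**Lemma 2.** For each integer $k\ge1$, every $\pi$ has a shadow $\pi'\in\Pi_{(k+1)(L+1)}$ with $\Phi(\pi')\le\big(1+\kappa Me^{-k/(1+\kappa)}\big)\Phi(\pi)$.

This needs a depth of order $\log(M/\varepsilon)$, which is too large for an efficient scheme. The second way multiplies a safety buffer by $g$ after each stockout. The buffer can cost $g$ times the preceding lost sales. Shifting the start of the escalation over $J$ positions divides this cost by $J$.

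**Lemma 3.** Let $g,J\ge2$ be integers with $g^{J-1}>M$. Every $\pi$ has a shadow $\pi'\in\Pi_{2J(L+1)}$ with $\Phi(\pi')\le(1+2\kappa g/J)\Phi(\pi)$.

### 3.3 A Small Set of Order Quantities

Let $\tau\le t$ be the latest period with $\Delta_{\tau-1}=1$, and call $t-\tau$ the *depth*. The *block* $\mathbf h_t$ consists of:

- the demand $D_{\tau-1}$;
- the leftover and the outstanding orders at the start of period $\tau$;
- the features $X_\tau,\dots,X_t$ and the actions in periods $\tau,\dots,t-1$.

The posterior of $D_{t-1}$ is found by applying $\mathsf K$ along the block and conditioning on its features and stockouts. Actions contribute no likelihood factor, since they are functions of earlier observations. Hence the blocks are the states of an MDP. This is the reset property of Gundem and Qi (2025, Lemma 1).

Let $\mu_{\mathbf h}$ be the law of $D_{t+L}$ given $\mathbf h_t=\mathbf h$ when $P_t,\dots,P_{t+L}$ are drawn independently and uniformly. The *centers* of $\mathbf h$ are the lower quantiles of $\mu_{\mathbf h}$ at the levels $i/(2|\mathcal P|^{L+1})$, for $1\le i\le2|\mathcal P|^{L+1}$. For $\eta\in(0,1]$, the grid $G_\eta(\mathbf h)$ consists of the numbers
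$$z,\qquad\lfloor z\pm(1+\eta)^j\rfloor\quad\big(0\le j\le\lceil\log_{1+\eta}M\rceil\big),$$
for all centers $z$, clipped to $[0,M]$.

**Lemma 4.** Every $\pi$ has a shadow $\pi'$ that always orders from the grid of its own current block and satisfies $\Phi(\pi')\le(1+4\kappa\eta)\Phi(\pi)$.

### 3.4 Full Algorithm

**Algorithm 1.**

1. Set $\eta=\varepsilon/(9\kappa^2)$. Let $n_0$ be the smallest depth bound for which Lemma 2 or Lemma 3 guarantees a factor of at most $1+\eta$.
2. At a block $\mathbf h$, allow every price and every feasible carry-over. Allow the orders in $G_\eta(\mathbf h)$ if the depth is at most $n_0$, and only the order $M$ otherwise. Call this action set $\mathcal A(\mathbf h)$.
3. Enumerate the reachable blocks, and solve by linear programming the Bellman equation
$$Q(\mathbf h,a)=\mathbb E\Big[R_t+\gamma\max_{a'\in\mathcal A(\mathbf h_{t+1})}Q(\mathbf h_{t+1},a')\ \Big|\ \mathbf h_t=\mathbf h,\ a\Big].$$
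4. Return the greedy policy $\widehat\pi$.

The shadows appear only in the analysis. The algorithm does not construct them.

## 4 Theoretical Results

### 4.1 The Required Censoring Depth

Recall that $n(M,\varepsilon)=\log(M/\varepsilon)/\log(2+\varepsilon\log M)\ge1$. A *newsvendor instance* has $L=0$, one price, one feature value and $C_2=C_4=0$, so that $\mathcal L=\Phi$. In lower bounds we fix arbitrary rationals $u,o>0$ and $\gamma\in(0,1)$, and constants may depend on them.

**Theorem 1.**

(a) In Algorithm 1, $n_0=O(n(M,\varepsilon))$. Every instance has an $\varepsilon$-optimal policy in $\Pi_{n_0}$.

(b) There are constants $c,C>0$ such that, for all $M$ and $\varepsilon$, some newsvendor instance has no $\varepsilon$-optimal policy in $\Pi_n$ for any $n<c\,n(M,\varepsilon)-C$.

**Managerial insight.** A cap on consecutive stockouts need not be exactly optimal, but a short cap is nearly optimal. Its length depends on the range of demand and the desired accuracy. It does not depend on the horizon or on how persistent demand is.

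### 4.2 Regret and Running Time

**Theorem 2.** Algorithm 1 runs in time $\mathrm{poly}(\text{input})\cdot(B/\varepsilon)^{O(n(M,\varepsilon))}$. Its output satisfies
$$V(\widehat\pi)\ge V(\pi)-\varepsilon\mathcal L(\pi)\quad\text{for every policy }\pi.$$
In particular, $\widehat\pi$ is $\varepsilon$-optimal.

For fixed $B$ and $\varepsilon$ the second factor is $M^{o(1)}$, so the degree of the polynomial does not depend on the accuracy. The time remains polynomial when $B\le(\log M)^{O(1)}$ and $\varepsilon\ge(\log M)^{-a}$ for a fixed $a<1$. For fixed additive accuracy, it is polynomial for any number of prices and features.

**Corollary 1.** A policy with regret at most $\varepsilon oM/(1-\gamma)$ can be computed in time $\mathrm{poly}(\text{input})\cdot(B/\varepsilon)^{O(\log(1/\varepsilon))}$.

Theorem 2 also reduces offline learning to estimating the one-step kernel. Let $R_{\max}$ bound both $|R_t|$ and $|(P_t-C_2)D_t-R_t|$.

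**Corollary 2.** Suppose each row of an estimate $\widehat{\mathsf K}$ is within total variation distance $\delta$ of the corresponding row of $\mathsf K$. Run Algorithm 1 on $\widehat{\mathsf K}$, and act arbitrarily on histories that $\widehat{\mathsf K}$ excludes. Then
$$\mathrm{Regret}(\widehat\pi)\le\varepsilon\mathcal L(\pi^*)+\frac{5\delta R_{\max}}{(1-\gamma)^2}.$$

No assumption on the streaks of $\pi^*$ enters this bound.

### 4.3 A Matching Lower Bound

ETH (Impagliazzo and Paturi 2001) implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Algorithms below are deterministic. They may output a policy as a table, or as a program that runs within the stated time.

**Theorem 3.** Assume ETH.

(a) Let $\varepsilon=\varepsilon(M)\in[1/M,1/2]$ be rational, nonincreasing and computable in time $\mathrm{poly}(M)$, with $\varepsilon(2M)\ge\varepsilon(M)/2$ for large $M$. Suppose that
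$$\alpha(M):=\frac{\log(1/\varepsilon)}{\log(2+\varepsilon\log M)}\to\infty.$$
Then no algorithm finds $\varepsilon$-optimal policies for newsvendor instances of size $\mathrm{poly}(M)$ in time $M^{o(\alpha(M))}$.

(b) With $M$ prices, one feature value and $L=0$, no algorithm finds $\tfrac12$-optimal policies for instances of size $\mathrm{poly}(M)$ in time $M^{o(\log M/\log\log M)}$.

Theorem 2 gives time $M^{O(1+\alpha(M))}$ in case (a) and $M^{O(\log M/\log\log M)}$ in case (b). Both lower bounds are therefore tight. In particular, there is no exact polynomial-time algorithm and no fully polynomial scheme. Gundem and Qi note that no $(s,S,p)$-type characterization of the optimum is known. By Theorem 3, no characterization valid for all kernels can lead to efficient exact computation.

**Remark.** Bensoussan et al. (2007) and Mansourifard et al. (2017) also treat the tie $D_t=Y_t$ as censored. The proof of Theorem 3 covers that convention. For $L=0$, Theorem 2 carries over with additional regret $o/(1-\gamma)$, because ordering $\min\{M,O_t+1\}$ reveals $\Delta_t$.

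## 5 Conclusion

The reset property of censored Markov demand leads to an efficient approximation scheme, with no assumption on the optimal policy. One function, $n(M,\varepsilon)$, determines both the necessary censoring depth and the optimal running time. Our bounds are worst-case, and we have not optimized their constants. Fixed ordering costs, and demand that reacts to the stock level, are outside our analysis.

## Appendix A. Organization of the Appendix

Appendix B proves Lemmas 1–4. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and its corollaries, and Appendix E proves Theorem 3.

## Appendix B. Proofs of Lemmas 1–4

We run $\pi$ and its shadow on the same demands and features. Unprimed variables belong to $\pi$, and $S_t=D_t-Y_t$. We write $\mathcal F_t$ for the shadow's information at the start of period $t$.

### B.1 Proof of Lemma 1

Suppose the shadow knows the history of $\pi$ at the start of period $t$. It can then compute $(P_t,O_t,I_t)$, and its stock satisfies $Y'_t\ge Y_t$. If it is uncensored, it sees $D_t$. Otherwise it knows that $D_t>Y'_t\ge Y_t$. In both cases it recovers $(Z_t,\Delta_t)$. Its leftover is at least that of $\pi$, so keeping $I_{t+1}$ units is feasible. Admissibility follows by induction.

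The kernel does not involve the stock, so the two policies share their prices, demands and carry-overs. The equality now follows from (1). The inequality holds because one more unit raises $\ell_p$ by at most $o$. ∎

### B.2 Proof of Lemma 2

Put $\beta=1/(1+\kappa)$. Let $q_t$ be the least nonnegative integer with $\Pr(S_{t+L}\le q_t\mid\mathcal F_t)\ge\beta$. Since $S_{t+L}\le M-O_t$, we have $O_t+q_t\le M$. Let $E_t$ be the event that the shadow was censored in each of the $k(L+1)+1$ periods preceding $t$. The shadow orders $M$ on $E_t$, and $O_t+q_t$ otherwise.

On $E_t$, period $t+L$ is uncensored. Streaks therefore have length at most $k(L+1)+1+L=(k+1)(L+1)$.

For $1\le i\le q_t$ we have $\Pr(S_{t+L}\le i-1\mid\mathcal F_t)<\beta$. The $i$-th extra unit thus changes the conditional expected loss of period $t+L$ by at most $o\beta-u(1-\beta)\le0$. Only the orders placed on $E_t$ can increase $\Phi$, so
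$$\Phi(\pi')-\Phi(\pi)\le oM\sum_t\gamma^t\Pr(E_t).$$

Given $\mathcal F_s$, the shadow is censored in period $s+L$ with probability at most $1-\beta$. Put $t_0=t-k(L+1)-1$, and apply this fact successively to the periods $t_0+i(L+1)$ for $i=1,\dots,k$. Since demand is integral,
$$\Pr(E_t)\le(1-\beta)^k\Pr(S_{t_0}>0)\le e^{-\beta k}\,\mathbb ES_{t_0}^+.$$
Summing over $t$ and using (2) proves the lemma. ∎

### B.3 Proof of Lemma 3

Call period $\tau_r=r(L+1)+L$ the $r$-th *test*, for $r\ge0$. Its order is placed in period $r(L+1)$, just after test $r-1$ is observed.

Fix a shift $j\in\{0,\dots,J-1\}$, and give test $r$ the level $i=(r-j)\bmod J$. Its buffer is $w_r=g^i-1$ if $r\ge i$ and the shadow was censored in all of the tests $r-i,\dots,r-1$. Otherwise $w_r=0$. The shadow adds $w_r$ to the order for test $r$, capped at $M$, and changes no other order.

Consider $J$ consecutive tests with levels $0,\dots,J-1$. If the first $J-1$ are censored, the last has buffer $g^{J-1}-1\ge M$ and is uncensored. Any $2J(L+1)$ consecutive periods contain such a cycle of tests. Hence the shadow lies in $\Pi_{2J(L+1)}$.

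Suppose $w_r>0$ at level $i$. Then test $r-1$ had buffer $g^{i-1}-1$ and was censored. Its order was therefore below the cap, and $S_{\tau_{r-1}}\ge g^{i-1}$. This variable belongs to $\pi$ and does not depend on $j$. As $j$ varies, test $r$ takes each level once. So on every sample path, the average of $w_r$ over $j$ is at most
$$\frac1J\sum_{i\ge1}g^i\,\mathbb I\big[g^{i-1}\le S_{\tau_{r-1}}\big]\le\frac{2g}{J}S^+_{\tau_{r-1}}.$$
By Lemma 1 and (2), the average of $\Phi(\pi')-\Phi(\pi)$ over $j$ is at most $2\kappa g\Phi(\pi)/J$. Some shift achieves this bound. ∎

### B.4 Proof of Lemma 4

The shadow rounds $O_t$ up to the next point of $G_\eta(\mathbf h_t)$, where $\mathbf h_t$ is its own block.

We first show that, for every center $z$, the grid meets $[O_t,\,O_t+\eta|O_t-z|]$. This is clear if $O_t=z$. If $O_t=z+d$ with $d\ge1$, use the least power $(1+\eta)^j\ge d$. If $O_t=z-d$, use the largest power $(1+\eta)^j\le d$. Taking floors and clipping keep the point in the interval.

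Next we find a center near $O_t$. Let $m_t=\mathbb E[\,|O_t-D_{t+L}|\mid\mathcal F_t]$. By Markov's inequality, $D_{t+L}\in[O_t-2m_t,O_t+2m_t]$ with conditional probability at least $1/2$.

For any price sequence in $\mathcal P^{L+1}$, the probability that $\pi$ uses this sequence and that $D_{t+L}$ falls in the interval is at most the probability of the interval when the sequence is imposed. Summing over sequences shows that the interval has $\mu_{\mathbf h_t}$-mass at least $1/(2|\mathcal P|^{L+1})$. It therefore contains a center, and $O'_t-O_t\le2\eta m_t$.

Finally, $|O_t-D_{t+L}|\le|S_{t+L}|+I_{t+L}$ and $I_{t+1}\le(-S_t)^+$. Lemma 1 and Assumption 1 give
$$\Phi(\pi')-\Phi(\pi)\le2\eta o\,\mathbb E\sum_t\gamma^t\big[S_t^++2(-S_t)^+\big]\le4\kappa\eta\,\Phi(\pi).\qquad∎$$

## Appendix C. Proof of Theorem 1

**Part (a).** Put $x=\varepsilon\log M$, and let $x_0$ be a large constant.

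If $x\le x_0$, use Lemma 2 with $k=\lceil(1+\kappa)\ln(\kappa M/\eta)\rceil$. This is $O(n(M,\varepsilon))$.

If $x>x_0$, use Lemma 3 with $g=\lceil\sqrt x\,\rceil$ and $J=2+\lceil\log M/\log g\rceil=O(n(M,\varepsilon))$. For $x_0$ large enough,
$$\frac{2\kappa g}{J}\le2\kappa\varepsilon\,\frac{g\log g}{x}\le\eta.$$

Thus $n_0=O(n(M,\varepsilon))$. By Lemma 1 and (2), $\pi^*$ has a shadow in $\Pi_{n_0}$ with regret at most $\eta\kappa\mathcal L(\pi^*)\le\varepsilon\mathcal L(\pi^*)$.

**Part (b).** For an integer $g\ge g_0:=\lceil4(u+o)/(\gamma o)\rceil$, set
$$r=\frac1{\gamma g}\le\frac14,\qquad\lambda=(1-r)o-ru\in[3o/4,\,o].\tag{3}$$
Write $\ell$ for the newsvendor loss. For $H>0$ and $y\ge0$,
$$(1-r)oy+r\,\ell(y-H)\ge ruH+\lambda\min\{y,H\},\tag{4}$$
with equality when $y\le H$.

*First instance.* Let $T=\lfloor\log M/\log g\rfloor$ and $D_{-1}=1$. For $t<T$, demand moves from $g^t$ to $g^{t+1}$ with probability $r$, and otherwise to the absorbing level $0$. From $g^T$ it moves to $0$.

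The discounted probability of reaching period $t$ without absorption is $(\gamma r)^t=g^{-t}$. Apply (4) with $H=g$ and stock $g^ty$. It shows that stocking nothing is optimal, with cost $Trug=Tu/\gamma$.

A policy in $\Pi_n$ with $n<T$ must be uncensored in some period $t<T$ of the unabsorbed path. By (4), this costs at least $\lambda g$ more. Choose $g=\lceil c_0(2+\varepsilon\log M)\rceil$ with $c_0$ large. Then $\lambda g>\varepsilon Tu/\gamma$, so $\varepsilon$-optimality requires $n\ge T$.

*Second instance.* Take $g=g_0$ and independent Bernoulli$(r)$ demands. Stocking nothing is optimal and costs $ru/(1-\gamma)$. A policy in $\Pi_n$ must stock a unit in some period $t\le n$ of the all-ones path. By (4) with $H=1$, this adds at least $\lambda g_0^{-n}$. So no $\Pi_n$ contains an optimal policy, and $\varepsilon$-optimality requires $n\ge\log(1/\varepsilon)/\log g_0-O(1)$.

Since $n(M,\varepsilon)\le\log M/\log(2+\varepsilon\log M)+\log(1/\varepsilon)$, one of the two instances proves (b). ∎

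## Appendix D. Proofs of Theorem 2 and Its Corollaries

**Step 1: Regret.** Any $\pi$ has a shadow $\pi_1\in\Pi_{n_0}$ with $\Phi(\pi_1)\le(1+\eta)\Phi(\pi)$. Let $\pi_2$ be the shadow of $\pi_1$ given by Lemma 4. By Lemma 1, $\pi_2\in\Pi_{n_0}$, so it uses only actions that Algorithm 1 allows.

Thus $\pi_2$ is a history-dependent policy of the algorithm's finite MDP. In a finite discounted MDP, the greedy policy is optimal among all history-dependent policies (Puterman 1994, Chapter 6). Hence
$$V(\pi)-V(\widehat\pi)\le\Phi(\pi_2)-\Phi(\pi)\le\big[(1+\eta)(1+4\kappa\eta)-1\big]\Phi(\pi)\le9\kappa^2\eta\,\mathcal L(\pi)=\varepsilon\mathcal L(\pi).$$

**Step 2: Running time.** The forced order $M$ limits the depth to $n_0+L+1$. There are $O(|\mathcal X|M^{L+3})$ pairs of a depth-zero block and a carry-over. Within a streak the carry-over is zero. Each period of a streak multiplies the number of blocks by at most $B$ times the number of allowed orders, which is $O(B^{L+2}\varepsilon^{-1}\log M)$.

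Write $n=n(M,\varepsilon)$. Since $\log M\le(2+\varepsilon\log M)/\varepsilon$, we have
$$(\log M)^n\le(M/\varepsilon)\,\varepsilon^{-n}.$$
The number of state–action pairs is therefore $M^{O(1)}(B/\varepsilon)^{O(n)}$. Posteriors, grids, rewards and transition probabilities are rational, and each can be computed in time polynomial in the input and $1/\varepsilon$. Linear programming solves the MDP in time polynomial in its description. This proves Theorem 2. ∎

**Proof of Corollary 1.** In the proof of Lemma 2, use only the bound $\Pr(E_t)\le(1-\beta)^k$. This is at most $\varepsilon/2$ for some $k=O(\log(1/\varepsilon))$. Then round orders up to multiples of $\max\{1,\lfloor\varepsilon M/2\rfloor\}$, capped at $M$, which leaves $O(1/\varepsilon)$ choices. Each of the two steps loses at most $\varepsilon oM/(2(1-\gamma))$. Steps 1 and 2 apply with this depth and this grid. ∎

**Proof of Corollary 2.** For a fixed policy, the two models can be coupled so that they differ by the end of period $t$ with probability at most $(t+1)\delta$. Changing the model therefore changes each of $V$ and $\mathcal L$ by at most $2\delta R_{\max}/(1-\gamma)^2$. Apply Theorem 2 under $\widehat{\mathsf K}$ with $\pi=\pi^*$, and note that $2(2+\varepsilon)\le5$. ∎

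## Appendix E. Proof of Theorem 3

We add rare side paths to the first instance of Appendix C. Each side path ends in a demand spike, and must be detected beforehand by stocking enough in a suitable period. This turns the choice of stock levels into a covering problem.

### E.1 Step 1: From Covering Problems to Newsvendor Instances

Fix integers $T\ge2$, $H\ge1$ and $g\ge g_0$, with $r$ and $\lambda$ as in (3). A *probe* consists of times $0\le s<e<T$ and levels $\xi_s,\dots,\xi_{e-1}\in\{1,\dots,H\}$. A vector $v=(v_0,\dots,v_{T-1})\in\{0,\dots,H\}^T$ *meets* the probe if $v_t\ge\xi_t$ for some $s\le t<e$, or if $v_e=H$.

For a list $\Omega$ of probes, let $\Gamma$ be the least value of $\sum_tv_t$ over vectors that meet every probe. Note that $\Gamma\le TH$. Let $\Gamma'$ be the same minimum over vectors with all entries below $H$, with $\Gamma'=\infty$ if there is none. Put
$$U=g^TH(1+|\Omega|),\qquad b=TruH/\lambda.$$

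**Lemma 5.** There is a constant $C$ such that, for any $M\ge CU^5$, one can construct in time $\mathrm{poly}(M)$ a newsvendor instance and an integer $\Lambda$ with the following properties.

(i) Every policy incurs cost at least $\Lambda\lambda(b+\Gamma-\frac15)$ in the periods $t<T$.

(ii) Some policy has total cost at most $\Lambda\lambda(b+\Gamma'+\frac15)$.

*Proof.* We first build an auxiliary model. In it, different states may have equal demands, the stock may be any nonnegative real, and an uncensored period reveals the state.

*The chain.* There is an absorbing sink with demand $0$. There is a main path $\sigma_{-1},\sigma_0,\dots,\sigma_{T-1}$, where the initial state $\sigma_{-1}$ has demand $0$ and $\sigma_t$ has demand $Hg^t$ for $t\ge0$. Each probe has its own deterministic path. Its demand is $\xi_tg^t$ in periods $s\le t<e$ and $W$ in period $e$, after which it enters the sink.

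In period $t<T$, the chain moves from $\sigma_{t-1}$:

- to $\sigma_t$ with probability $r$;
- to the first state of each probe with $s=t$, with probability $\theta$ each;
- to the sink otherwise.

From $\sigma_{T-1}$ it moves to the sink. Choose integers $1/\theta=O(U^2)$ and $W=O(U^4)$ so that
$$|\Omega|\,\theta\,T(u+o)Hg^T\le\lambda/10,\qquad ug^{-T}\theta\,(W-Hg^T)\ge oTH.\tag{5}$$
Then $r+|\Omega|\theta<1$, so the chain is well defined.

*Lower bound.* Fix a policy. Let $g^ty_t$ be its stock in period $t$ when the chain has followed the main path so far, and put $v_t=\lfloor\min\{y_t,H\}\rfloor$.

Let $\theta_t$ be the total probability of entering a probe from $\sigma_{t-1}$. The moves from $\sigma_{t-1}$ to $\sigma_t$ or to the sink contribute discounted cost
$$(1-r-\theta_t)oy_t+r\,\ell(y_t-H)\ge ruH+\lambda v_t-\theta_toH.$$
By (5), these terms sum to at least $\lambda(b+\sum_tv_t-\frac1{10})$. If $v$ meets every probe, then $\sum_tv_t\ge\Gamma$.

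Suppose instead that $v$ misses a probe. Then $y_t<\xi_t\le H$ for $s\le t<e$. Both this probe and the main path are censored in those periods, so they produce the same observations. On the probe, the policy therefore stocks $g^ey_e<Hg^T$ in period $e$. The spike has discounted probability $\gamma^er^s\theta\ge g^{-T}\theta$. By (5), it adds at least $oTH\ge\lambda\Gamma$.

In both cases the cost is at least $\lambda(b+\Gamma-\frac1{10})$.

*Upper bound.* Let $v$ attain $\Gamma'$. Stock $g^tv_t$ until a state is revealed, and stock $0$ from period $T$ on. Main states are never revealed, because $v_t<H$. After a revelation the future is deterministic, and the policy stocks the exact demand.

Every probe is revealed before its spike, so by (5) the probes cost at most $\lambda/10$ in total. By (4), the remaining cost is at most $\lambda(b+\Gamma')$.

*Making demand the state.* Number the $N=O(U)$ states $0,\dots,N-1$. Choose an integer $\Lambda=O(U)$ with $\Lambda>N$ and $(u+o)N/(1-\gamma)\le\Lambda\lambda/10$. A state with number $i$ and auxiliary demand $d$ receives the actual demand $\Lambda d+i$. These values are distinct and are $O(U^5)$, so actual demand is a Markov chain. Unused demand levels are made absorbing.

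Any actual policy can be simulated in the auxiliary model by dividing its stock by $\Lambda$. Indeed, either the state is revealed, or the actual period is censored too. Conversely, an integer auxiliary stock $y$ is implemented by the actual stock $\Lambda y+N$. This reveals exactly the same states, under either convention for ties.

In both directions, the actual loss differs from $\Lambda$ times the auxiliary loss by at most $(u+o)N$ per period. The total difference is at most $\Lambda\lambda/10$, which proves (i) and (ii). ∎

### E.2 Step 2: From Satisfiability to Covering

Let $a,k\ge1$ be integers, and set
$$A=16^a,\qquad\rho=ak,\qquad T=3\rho,\qquad H=A+k.$$
Divide time into $\rho$ *rounds* of three periods. Take a 3-CNF formula with at most $a^2k$ variables and no repeated clause. Split its variables into $a$ groups of size at most $ak$, and assign $k$ rounds to each group.

A Hamming ball of radius $k/2$ in $\{0,\dots,A-1\}^k$ has at most $2^kA^{k/2}$ points. Greedy selection therefore finds, in time $2^{O(\rho)}$, at least $2^{ak}$ words at pairwise distance greater than $k/2$. Within each group, give the truth assignments distinct words.

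Say that $v$ *covers* an assignment with word $x$ if, for each $i$, the first two entries of $v$ in the group's $i$-th round are at least $x_i$ and $A-x_i$ respectively.

*Round probes.* For each round $\{t,t+1,t+2\}$ and each $j\in\{0,\dots,A-1\}$, include the probe with $s=t$, $e=t+2$ and levels $(j+1,A-j)$. A vector meets all of these if and only if $v_t+v_{t+1}\ge A$ or $v_{t+2}=H$.

*Clause probes.* For a clause, let $\mathcal T$ consist of the first two periods of all rounds of the groups that occur in it, so that $|\mathcal T|\le6k$. Call $w\in\{0,\dots,A\}^{\mathcal T}$ *bad* if there is no choice of one covered assignment for each of these groups that satisfies the clause. For each bad $w$, include the probe with $s=0$, $e=T-1$ and
$$\xi_t=\begin{cases}w_t+1,&t\in\mathcal T\text{ and }w_t<A,\\ H,&\text{otherwise.}\end{cases}$$
A vector with entries below $H$ misses this probe if and only if $\min\{v_t,A\}\le w_t$ on $\mathcal T$. Any vector below a bad one is bad. Hence a vector with entries below $H$ meets all probes of the clause if and only if it covers assignments of these groups that together satisfy the clause.

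*Satisfiable formulas.* Write the words of a satisfying assignment in their rounds as $(x_i,A-x_i,0)$. This vector meets every probe, so $\Gamma'\le\rho A$.

*Unsatisfiable formulas.* We claim that $\Gamma\ge\rho A+(k+1)/2$. Let $v$ meet every probe, so that each round has sum at least $A$.

- If some entry equals $H$, then $\sum_tv_t\ge\rho A+k$.
- If $v$ covers two assignments of one group, their words differ in at least $(k+1)/2$ rounds. Each such round has sum at least $A+1$.
- Otherwise each group has at most one covered assignment, and by the clause probes these assignments satisfy every clause. This is impossible.

There are $2^{O(\rho)}$ probes, so Lemma 5 applies whenever $M\ge g^{C'\rho}$, for a constant $C'$. Also $b=O(\rho(A+k)/g)$. By Lemma 5, the ratio of the lower bound in the unsatisfiable case to the upper bound in the satisfiable case is at least
$$1+\frac{k/2}{b+\rho A+1/5}\ge1+\frac{c}{aA+\rho/g},\tag{6}$$
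for a constant $c>0$.

### E.3 Step 3: Proof of Part (a)

The hypothesis $\alpha(M)\to\infty$ implies $\varepsilon\to0$. For large $M$, choose
$$g=\lceil c_0(2+\varepsilon\log M)\rceil,\qquad a=\lfloor c_1\log(1/\varepsilon)\rfloor,\qquad k=\Big\lfloor\frac{c_2\log M}{a\log g}\Big\rfloor.$$
Here $c_0\ge\max\{g_0,2/c\}$ and $c_2\le\min\{1,1/C'\}$. Then $c_1\le1/10$ is taken small enough.

We check that $k\ge1$. If $\varepsilon\ge1/\log M$, then $a\log g=O((\log\log M)^2)$. Otherwise $g\le3c_0+1$ and $a\le c_1\log M$, so a small $c_1$ suffices.

The choice of $c_2$ gives $g^{C'\rho}\le M$. Moreover, $aA\le32^a\le\varepsilon^{-1/2}$ and $\rho/g\le1/(c_0\varepsilon)$. So (6) exceeds $1+\varepsilon$ for large $M$.

The instance has at most $T+1+|\Omega|$ demand paths. We can compute a policy's cost over the periods $t<T$ by running it on each path. An $\varepsilon$-optimal policy therefore decides satisfiability for formulas with up to
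$$a^2k=\Theta(\alpha(M)\log M)$$
variables.

Given a formula with $\nu$ variables, take the least sufficiently large power of two $M$ with $a^2k\ge\nu$. The condition $\varepsilon(2M)\ge\varepsilon(M)/2$ gives $\alpha(2M)\le4\alpha(M)$, so $\alpha(M)\log M=O(\nu)$. An algorithm with running time $M^{o(\alpha(M))}$ would decide the formula in time $M^{O(1)+o(\alpha(M))}=2^{o(\nu)}$. This contradicts ETH. ∎

### E.4 Step 4: Proof of Part (b)

Let $M=2^m$, $g=m$, $H=1$ and $T=\lfloor m/(6\log m)\rfloor$. Split a formula with at most $(T-1)m$ variables into $T-1$ groups of at most $m$ variables. In period $t<T-1$, read the index of the chosen price as an assignment to group $t$.

Use the construction of Lemma 5 with one probe per clause, having $s=0$, $e=T-1$ and all levels equal to $1$. Make one change: in period $t<T-1$, a move into a state of this probe is redirected to the sink if the price satisfies the clause. For large $m$ we have $CU^5\le M$.

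We first consider the cost with underage $u$ and overage $o$.

If the formula is satisfiable, use the corresponding prices and auxiliary stock $0$. No probe reaches its spike, so the proof of Lemma 5 gives cost at most $\Lambda\lambda(b+\frac15)$.

If it is unsatisfiable, the prices that a policy uses on the main path falsify some clause. Either $\sum_tv_t\ge1$, or that clause's probe produces the same observations as the main path. In the latter case it faces the same prices and reaches its spike undetected. The redirection only raises the probability of the sink, so the bound on the main-path cost still holds. The cost is thus at least $\Lambda\lambda(b+\frac45)$.

Since $b=O(T/g)\to0$, the ratio of the two bounds tends to $4$.

Now set $C_1=u$, $C_3=o$ and $C_2=C_4=0$, and use the prices $iM^{-4}$ for $1\le i\le M$. Both $-V$ and $\mathcal L$ are then within $O(M^{-2})$ of the cost just analyzed. A $\frac12$-optimal policy therefore decides the formula, by evaluation on all demand paths as before. The number of variables is $\nu=\Theta(m^2/\log m)$, and $M^{o(\log M/\log\log M)}=2^{o(\nu)}$. This running time would contradict ETH. ∎
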